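# Pivotal Tuning for Rank-Based Matrix Completion with Asymmetric Errors: A Lower Bound and the Sample Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank matrix lasso of Cui, Shi, Zhong and Zou (2023) chooses its penalty level by simulating the operator norm of a Wilcoxon score. In matrix completion this simulation is exact for symmetric errors. Those authors conjectured that its failure probability $\beta_0$ stays near the nominal value $\alpha_0$ without symmetry. For $m\times m$ matrices, we determine up to logarithmic factors the sample size at which this becomes true uniformly over the sampling distributions they allow. For every asymmetric error density with pseudo-median zero, and all sample sizes with $m\log m\ll n\ll m^2$, we construct admissible sampling distributions under which $\beta_0\to1$. Conversely, for each fixed error density with pseudo-median zero, $\beta_0=\alpha_0+O(1/\log m)$ under all admissible sampling distributions once $n\ge m^2\log^{100}m$. The converse rests on a comparison of operator norms in Kolmogorov distance. It restricts the variance profile only through a lower bound on its entries and an upper bound on its row and column sums.

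**Keywords:** asymmetric error, lower bound, matrix completion, operator norm, pivotal tuning, universality

## 1. Introduction

Nuclear-norm penalization is a standard way to estimate a low-rank matrix from noisy entries. Its usual analysis requires the penalty level to dominate the operator norm of the score at the true matrix. When the law of the score is known, a suitable level can be simulated. This principle underlies the square-root lasso (Belloni et al., 2011) and the rank lasso (Wang et al., 2020).

Cui et al. (2023) brought the rank lasso to low-rank problems. For matrix completion they multiply each observation by a random sign, which restores identifiability. Under asymmetric errors, however, the signed errors and the signed design are dependent, and the score is no longer pivotal. Their error bound (Theorem 18) therefore holds with probability about $1-\beta_0$, where $\beta_0$ is the unknown probability that the simulated level is too small. Their Remark 19 conjectures that $\beta_0$ is close to the nominal $\alpha_0$.

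Existing approximation theory does not decide this question. For the maximum coordinate of a score, polylogarithmically many observations can suffice (Chernozhukov et al., 2017). For operator norms, the bootstrap theory of Lopes et al. (2023) concerns covariance matrices with decaying spectra. The central limit theorem for convex sets of Bentkus (2003), applied to the linear part of the score, needs $n\gg m^7$. Brailovskaya and van Handel (2024) and Tropp (2026) locate the norm up to an additive error, which can exceed its fluctuations. Limit laws are known for mean-field variance profiles under a regularity condition (Alt et al., 2020), and for mixing stochastic profiles with symmetric entries (Liu and Zou, 2025). Here the entries are skewed, and the profile may contain heavy rows, columns and entries.

This paper makes three contributions, all for square matrices. **(1)** We disprove the conjecture throughout the range $m\log m\ll n\ll m^2$. For every asymmetric error density with pseudo-median zero, some admissible design gives $\beta_0\to1$. **(2)** We prove the conjecture for all admissible designs when $n\ge m^2\log^{100}m$ and $m\to\infty$. The exponent 2 in the lower bound is therefore sharp. In the worst case, calibration begins only at about the sample size where no entries are missing. **(3)** To obtain (2), we prove a comparison theorem for operator norms of inhomogeneous matrices. Its proof uses no local law and identifies no limiting distribution.

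Section 2 describes the model and the tuning rule. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

**Notations.** For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For vectors, $\|\cdot\|$ is the Euclidean norm. A *line* is a row or a column. We write
$$\mathcal H(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad \ell=\log m,\qquad N=n/m .$$
The indices of $\mathcal H(M)$ are the $2m$ lines of $M$. Unless called absolute, constants $c,C$ may depend on $L,\mu,\alpha_0$ and the error law introduced below.

## 2. Model and Tuning Rule

### 2.1 Model

We observe $y_i=\langle X_i,A_0\rangle+\varepsilon_i$ for $i\le n$, where $A_0\in\mathbb R^{m\times m}$. The masks $X_i$ are i.i.d. and independent of the errors, with $\mathbb P(X_i=e_je_k^\top)=\pi_{jk}$.

**Assumption 1** *Every line sum of $(\pi_{jk})$ is at most $L/m$, and $\pi_{jk}\ge1/(\mu m^2)$ for all $j,k$.*

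**Assumption 2** *The errors are i.i.d. with a density that does not depend on $m$ or $n$. Their pseudo-median is zero, that is, $\mathbb P(\varepsilon_1+\varepsilon_2<0)=1/2$.*

Assumption 1 is Assumptions 15 and 16 of Cui et al. (2023). Assumption 2 is their Assumption 17 without its lower bound on the densities of $\varepsilon_1\pm\varepsilon_2$. A suitably shifted Gumbel law is asymmetric and satisfies that bound as well.

### 2.2 The Simulated Tuning Parameter

Let $a_i$ be independent Rademacher signs. Put $\xi_i=2\operatorname{rank}(a_i\varepsilon_i)-(n+1)$. The norm of the score is
$$T_n=\|\nabla Q_n(A_0)\|=\frac{2}{n(n-1)}\Big\|\sum_{i}a_i\xi_iX_i\Big\| ,$$
where $Q_n$ is the Wilcoxon loss of the signed data.

Define $S_n$ in the same way, with the ranks replaced by an independent uniform permutation. Fix $\alpha_0\in(0,1)$. The tuning parameter $\lambda^*$ is twice the $(1-\alpha_0)$-quantile of $S_n$ given $(a_iX_i)_{i\le n}$, and
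$$\beta_0=\mathbb P(\lambda^*\le2T_n).$$
Thus $\beta_0$ is also the true size of the corresponding rank-score test of nominal level $\alpha_0$.

### 2.3 A Linear Approximation of the Score

For weights $w=(w_i)$, define
$$M(w)=N^{-1/2}\sum_iw_iX_i,\qquad V=N^{-1}\sum_iX_i .$$
Let $M_T=M\big((a_i\xi_i/(n-1))_i\big)$, and let $M_S$ be its simulated counterpart. Up to a common factor, $T_n$ and $S_n$ are the norms of these matrices. We realize $M_S$ as the matrix $M_T$ computed from independent errors $U_i$ that are uniform on $[-1,1]$.

Let $F$ be the distribution function of the errors, and put
$$W_i=F(\varepsilon_i)-F(-\varepsilon_i).$$
Then $|W_i|$ is uniform on $[0,1]$, and $\mathbb EW_i=0$ by Assumption 2. Each of $W_i$ and $\varepsilon_i$ is almost surely an odd function of the other. Hence $W_i$ is symmetric exactly when $\varepsilon_i$ is.

**Lemma 3** *Let Assumption 2 hold and $n\ge m\ge2$. Fix masks for which the line sums of $V$ are at most $2L$. Then*
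$$M_T=M(W)+\zeta m^{-1/2}V+R,\qquad M_S=M(U)+R',$$
*where $\zeta$ is a scalar with $\mathbb E\zeta^2\le1$, and $\mathbb E\|R\|+\mathbb E\|R'\|\le Cn^{-1/2}\log n$.*

The weights $W_i$ and $U_i$ share their mean and all their even moments. The question is whether the operator norm detects the remaining difference.

## 3. Main Results

### 3.1 Failure When Most Entries Are Missing

**Theorem 4** *Suppose that Assumption 2 holds and that the error law is not symmetric about zero. Let $m\to\infty$ with $n/(m\log m)\to\infty$ and $n/m^2\to0$. Then there are sampling distributions, satisfying Assumption 1 with $L=101$ and $\mu=2$, under which*
$$\beta_0\to1 .$$

**Remark 5** For symmetric errors, $T_n$ and $S_n$ have the same conditional law. Theorem 4 shows that any asymmetry can make the probability guarantee in Theorem 18 of Cui et al. (2023) vacuous, however small the fixed $\alpha_0$ is.

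The design oversamples a few rows and columns by a constant factor. They create outlying singular values at a common location, and the few observations at their intersections decide how these values split. Outliers caused by heavy lines are familiar from random graphs (Alt et al., 2021). Capitaine et al. (2009) showed that outliers with localized eigenvectors can have non-universal fluctuations.

### 3.2 Calibration Beyond $m^2$ Observations

**Theorem 6** *Suppose that Assumptions 1 and 2 hold, $m\ge 3$ and $n\ge m^2\log^{100}m$. Then*
$$|\beta_0-\alpha_0|\le C/\log m,$$
*where $C$ depends only on $L$, $\mu$, $\alpha_0$ and the error law.*

The main ingredient is the following comparison.

**Theorem 7** *Let $m\ge3$ and $n\ge m^2\ell^{100}$. Fix masks such that*
$$V_{jk}\ge(2\mu m)^{-1}\ \text{ for all }j,k,\qquad\text{all line sums of }V\text{ are at most }2L.\tag{1}$$
*Let the $W_i$ be i.i.d. and centered, with $|W_i|$ uniform on $[0,1]$. Let $\zeta$ be any random variable with $|\zeta|\le\ell$, possibly dependent on $W$. Then*
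$$\sup_t\Big|\mathbb P\big(\|M(W)+\zeta m^{-1/2}V\|<t\big)-\mathbb P\big(\|M(U)\|<t\big)\Big|\le C/\ell ,$$
*where $C$ depends only on $L$, $\mu$ and the law of $W_1$.*

**Remark 8** The proof replaces the indicator of $\{\|M\|<t\}$ by a smooth function of a resolvent barrier, in the spirit of Batson et al. (2012). Two estimates show that little probability is lost. One extends the disjoint normal rays argument of Nazarov (2003). The other is a random version of the stability bound of Ajanki et al. (2017).

We then introduce the skewness of each row along a stochastic localization martingale (cf. Eldan, 2013). Changing the sign of a row leaves the norm unchanged, so only second-order terms remain. Up to logarithms, skewness costs $1/N$ per row and $m/N=m^2/n$ in total. This matches the range in Theorem 4.

## 4. Conclusion and Discussion

Under asymmetric errors, the simulated quantile is calibrated uniformly over admissible designs only from $n=m^2$ onward, up to logarithmic factors.

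We add two remarks on scope. First, Theorem 4 concerns the tuning event and the associated test. The gap it exhibits between $T_n$ and $S_n$ is small in relative terms, so it does not imply that the estimator is inaccurate. Second, its design depends on $n$ and on the error law. We do not settle uniform sampling with $n\ll m^2$, rectangular matrices, or the window between $m^2$ and $m^2\log^{100}m$. The exponent 100 has not been optimized.

## Appendix

Facts (F1)–(F5) are collected in Appendix E. In Appendices B–D we may and do assume that $m$ is large.

## Appendix A: Proof of Lemma 3

Put $Y_i=(a_i,\varepsilon_i)$. We have $a_i\xi_i=\sum_{l\ne i}\operatorname{sign}(\varepsilon_i-a_ia_l\varepsilon_l)$. The Hoeffding decomposition of the summand is
$$W_i+W_l'+h(Y_i,Y_l),\qquad W'_l=1-F(\varepsilon_l)-F(-\varepsilon_l).$$
Here $\mathbb EW'_l=0$, $|W'_l|\le1$, and $h$ is bounded and centered in each argument.

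Let $\zeta=n^{-1/2}\sum_lW'_l$. The terms $W'_l$ contribute $\zeta m^{-1/2}V$ to $M_T$, up to a matrix of norm at most $C\sqrt N\|V\|/n$. Note that $\|V\|\le2L$.

For the last term, take an independent copy $Y'$ and set $c_i=\sum_{l\ne i}h(Y_i,Y_l')$. Given $Y'$, the $c_i$ are independent and centered. Hoeffding's inequality gives $\mathbb E\max_i|c_i|\le C\sqrt{n\log n}$. By (F5) and symmetrization,
$$\mathbb E\Big\|\sum_{i\ne l}h(Y_i,Y_l)X_i\Big\|\le C\sqrt{\ell N}\;\mathbb E\max_i|c_i|\le C\sqrt{Nn}\,\log n .$$
Dividing by $(n-1)\sqrt N$ bounds $R$. For uniform errors, $W_i=U_i$ and $W_l'=0$, which gives the claim for $M_S$. ∎

## Appendix B: Proof of Theorem 4

**Step 1: Two rate functions.** Let $\Lambda_W(\theta)=\mathbb Ee^{\theta W_1}-1$, and define $\Lambda_U$ likewise. Let $I_W,I_U$ be their Legendre transforms.

The function $\Lambda_U$ is the even part of $\Lambda_W$. Since $W_1$ is asymmetric, $\Lambda_W(\theta)>\Lambda_U(\theta)$ for some $\theta$. At $x=\Lambda_W'(\theta)$,
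$$0\le I_W(x)=\theta x-\Lambda_W(\theta)<\theta x-\Lambda_U(\theta)\le I_U(x).$$
The function $I_U$ is even and continuous, and $I_U(0)=0$. We can therefore choose
$$0<x_0<x_1<x_2<x_3<|x|,\qquad I_W(x)<b<I_U(x_0).$$

For an integer $\nu$, put $h=\lfloor e^{b\nu}\rfloor$. Let $Z_1,\dots,Z_h$ be independent sums of a Poisson$(\nu)$ number of weights. Chernoff's bound and Cramér's theorem give, as $\nu\to\infty$,
$$\mathbb P_U\big(\max_j|Z_j|>x_0\nu\big)\to0,\qquad \mathbb P_W\big(\max_j|Z_j|\le x_3\nu\big)\to0. \tag{2}$$
Until the end of the proof, $\nu$ is large and fixed while $m\to\infty$.

**Step 2: The design.** Put $m'=m-h$, and call the first $h$ rows and the first $h$ columns *heavy*. Set
$$\pi_{jk}=\begin{cases}\nu/n,&j=k\le h,\\ 1/m^2,&j\ne k,\ \ j,k\le h,\\ 100/(mm'),&\text{exactly one of } j,k\text{ is at most }h.\end{cases}$$
Spread the remaining mass, which is $1-o(1)$, equally over the other entries. Since $m\ll n\ll m^2$, Assumption 1 holds with $L=101$ and $\mu=2$.

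Let $M$ be $M(W)$ or $M(U)$. Let $D$ be its upper left $h\times h$ block and $B$ its lower right $m'\times m'$ block. By the Poisson limit theorem,
$$\sqrt N D\ \Rightarrow\ \operatorname{diag}(Z_1,\dots,Z_h).\tag{3}$$

With probability tending to one, each line of $B$ is sampled $(1+o(1))N$ times. Also, each entry of $B$ is sampled at most 5 times if $n\le m^{3/2}$, and at most $\ell$ times otherwise. Given such masks, (F3) applies with $\sigma^2=1/3+o(1)$ and $\sigma_*^2\ell\to0$. Hence $\mathbb P(\|B\|\le3)\to1$.

**Step 3: The contribution of $B$.** Take a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-3,3]$ and vanishes outside $[-3.5,3.5]$. For $t\in[4,100]$ put
$$g_t(u)=\frac{\psi(u)}{t-u},\qquad \hat\phi(t)=\frac{100}{3}\cdot\frac{\operatorname{tr}g_t(\mathcal H(B))}{2m'},\qquad \phi(t)=\mathbb E_U\hat\phi(t).$$
By Fourier inversion and Duhamel's formula, the $r$th derivative of $\hat\phi(t)$ in one weight is $O(N^{-r/2}/m)$ for $r\le3$.

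The Efron–Stein inequality gives $\operatorname{Var}\hat\phi(t)=O(1/m)$. Since $W_i$ and $U_i$ share two moments, exchanging the weights one at a time changes the mean by $O(nN^{-3/2}/m)$. Thus, under either law,
$$\hat\phi(t)=\phi(t)+O(N^{-1/2})+O_P(m^{-1/2}),\tag{4}$$
with an absolute constant in the middle term.

We have $\phi(4)\ge100/21-o(1)>4$ and $\phi(100)<1$. So there are $4<t_1<t_2<100$ with
$$t_r-\phi(t_r)=x_r\nu N^{-1/2},\qquad r=1,2 .$$
As $\phi$ is Lipschitz with an absolute constant, $t_2-t_1\ge cN^{-1/2}$.

**Step 4: The Schur complement.** Let $t\in\{t_1,t_2\}$. On $\{\|B\|\le3\}$, put $\Gamma=(tI-\mathcal H(B))^{-1}$, so that $0\prec\Gamma\preceq I$. For a heavy line $a$, let $v_a$ be the restriction of $\mathcal H(M)e_a$ to the non-heavy lines. Then
$$\|M\|<t\iff tI-\mathcal H(D)-(v_a^\top\Gamma v_{a'})_{a,a'}\succ0. \tag{5}$$

Condition on $B$ and on which observations contribute to each $v_a$. Their number $n_a$ is binomial with mean $100N$. Their positions $k_i$ are independent and uniform.

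In $v_a^\top\Gamma v_{a'}$, the terms involving two distinct observations have a centered sum. Its conditional variance is at most $Cn_an_{a'}N^{-2}\|\Gamma\|_F^2/m'^2=O_P(1/m)$.

The remaining terms occur only for $a=a'$, and their sum is $N^{-1}\sum_iw_i^2\Gamma_{k_ik_i}$. The $n_a$ summands are independent and lie in $[0,1]$. Each has mean $\operatorname{tr}\Gamma/(6m')$, because the two diagonal blocks of $\Gamma$ have equal traces.

Apply Hoeffding's inequality to these sums and Chernoff's bound to the $n_a$. Then use (4) and $N=o(m)$. With probability at least $1-1/h-o(1)$,
$$\big\|(v_a^\top\Gamma v_{a'})_{a,a'}-\phi(t)I\big\|\le C\sqrt{\log h/N},$$
where $C$ is absolute. On this event the matrix in (5), at $t=t_r$, equals
$$N^{-1/2}\big\{x_r\nu I-\sqrt N\,\mathcal H(D)+O(\sqrt\nu)\big\}.$$
By (2) and (3), there are numbers $\eta_\nu\to0$ such that
$$\limsup_m\mathbb P(\|M(U)\|\ge t_1)\le\eta_\nu,\qquad\limsup_m\mathbb P(\|M(W)\|<t_2)\le\eta_\nu .$$

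**Step 5: Conclusion.** The line sums of $V$ are at most $2L$ with probability tending to one. By Lemma 3, $M_T-M(W)$ and $M_S-M(U)$ have norm $o_P(N^{-1/2})$. With $t_*=(t_1+t_2)/2$, both $\mathbb P(\|M_S\|>t_*)$ and $\mathbb P(\|M_T\|<t_*)$ are therefore at most $\eta_\nu+o(1)$.

By Markov's inequality, the conditional $(1-\alpha_0)$-quantile of $\|M_S\|$ exceeds $t_*$ with probability at most $\eta_\nu/\alpha_0+o(1)$. Hence
$$\liminf_m\beta_0\ge1-\eta_\nu(1+1/\alpha_0).$$
Letting $\nu\to\infty$ slowly enough with $m$ completes the proof. ∎

## Appendix C: Proof of Theorem 7

Fix $0<t\le m$. On $\{\|M\|<t\}$ write $G=(tI-\mathcal H(M))^{-1}\succ0$. The letters $j$ and $k$ denote rows and columns, and $a,b$ denote arbitrary lines. Put $V_{ab}=\mathcal H(V)_{ab}$ and $V_a=\operatorname{diag}((V_{ab})_b)$. Since $\mathcal H(M)$ has zero diagonal, $G_{aa}\ge1/t$.

### C1: A Gaussian Component

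**Lemma 9** *Let $M$ be $M(W)$ or $M(U)$. There are $\delta=c\ell^{-3}$ and a coupling under which, with probability at least $1-1/m$,*
$$M=B+\big(\sqrt{\delta V_{jk}}\,x_{jk}\big)_{j,k},\tag{6}$$
*where $x$ is standard Gaussian and independent of $B$. Moreover, for all $u$ and all $s>0$,*
$$\mathbb P\big(\big|\|M\|-u\big|\le s\big)\le Csm\ell^{3/2}+1/m.\tag{7}$$

**Proof** Entry $(j,k)$ contains $NV_{jk}\ge\ell^{100}/(2\mu)$ weights. Split them into $\lceil\ell^2\rceil$ nearly equal blocks. The weights have a bounded density. By the local limit theorem, each standardized block sum has density at least $1/5$ on $[-1,1]$.

Its law is therefore a mixture that gives weight $c\ell^{-1/2}$ to $\mathcal N(0,1/(20\ell))$ conditioned on $[-1,1]$. Some block uses this component, except with probability $e^{-c\ell^{3/2}}$. Removing the conditioning from the first such block costs at most $2m^{-10}$ in total variation. That block contributes a Gaussian of variance at least $c\ell^{-3}V_{jk}$ to $M_{jk}$. Absorb any excess variance into $B$, and take a union bound over the entries. This gives (6).

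By (1), we can further write the right side of (6) as $B'+\sqrt{\delta/(2\mu m)}\,x'$, with $x'$ standard Gaussian and independent of $B'$. A matrix with norm in $[u-s,u+s]$ is within Frobenius distance $2s$ of the boundary of $\{\|\cdot\|\le u+s\}$. So (F1), in dimension $m^2$, gives (7). ∎

### C2: Resolvent Bounds

Fix $B$ in (6), and let $\gamma$ be the law of $x$. The set $K=\{x:\|M\|<t\}$ is open, bounded and convex. Let $K_\eta$ consist of those $x$ for which $x+u\in K$ whenever $u$ is supported on one line and has Euclidean length at most $\eta$.

**Lemma 10** *Let $\eta=\ell^{-3}$. Uniformly in $B$ and $t$:*

*(a) $\gamma(K\setminus K_\eta)\le C\ell^{-2}$.*

*(b) On $K_{\eta/2}$, $G_{aa}\|V_a^{1/2}GV_a^{1/2}\|\le C\ell^9$ for every line $a$.*

*(c) $\mathbb E\big[\mathbf 1_{K_\eta}\sum_{j,k}V_{jk}G_{jj}^2G_{kk}^2\big]\le C\ell^{20}m$.*

**Proof** (a) By symmetry it suffices to treat perturbations of rows.

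*Disjoint rays.* Let $\Sigma_j$ be the set of $y\in\partial K$ with a unique unit outer normal $\mathbf n$ whose $j$th row $\mathbf n_j$ is strictly the longest. These sets cover $\partial K$ up to surface measure zero. Indeed, almost everywhere $\mathbf n_{jk}\propto\sqrt{V_{jk}}\,u_ju'_k$, where $u,u'$ are the top singular vectors of $M$. Surface measure on $\{\|M\|=t\}$ is invariant under left rotations, so ties form a null set.

For $y\in\Sigma_j$, let $v=\mathbf n_j/\|\mathbf n_j\|$, placed in row $j$. The rays $\{y+sv:s>0\}$ belonging to different $j$ are disjoint. To see this, suppose $y+sv=y'+s'v'$ with $y'\in\Sigma_{j'}$ and $j'\ne j$. Then
$$0\ge\langle\mathbf n,y'-y\rangle\ge s\|\mathbf n_j\|-s'\|\mathbf n_{j'}\|,$$
so $s<s'$. By symmetry $s'<s$, a contradiction.

Now let $x\in K$, and suppose that the shortest one-row move from $x$ to $\partial K$ has length $d\le\eta$. Say it uses row $j$ and ends at $y$. All one-row moves of length $d$ stay in $\overline K$. Hence every outer normal at $y$ satisfies $\langle \mathbf n,y-x\rangle\ge d\max_l\|\mathbf n_l\|$. By the coarea formula, a surface-null set is null on almost every row section. So for almost every such $x$, we have $y\in\Sigma_j$ and $x=y-dv$.

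*One section.* Fix all rows except row $j$. Write $g$ for row $j$ of $x$, and identify $y$ and $v$ with their $j$th rows. A nonempty section of $K$ is an ellipsoid $\{g:(g-z)^\top A(g-z)<1\}$. Use coordinates in which $A$ is diagonal, with entries $A_1\ge\dots\ge A_m>0$.

Let $q=\lceil C_1\ell\rceil$ for a large absolute $C_1$. Let $A'$ be $A$ with its first $q$ entries set to zero, and put $\alpha^2=\sum_{i\ge2}\min(A_i,A_q)^2$. Then $\alpha\ge\|A'\|_F$ and $\alpha^2\ge(q-1)A_q^2$. By (F2) and Gaussian tail bounds, with probability at least $1-Cm^{-2}$,
$$\sum_{i\ge2}A_i^2(g_i-z_i)^2\ge\frac{\alpha^2}{4},\qquad\sum_{i\le q}g_i^2\le C\ell,\qquad\|A'g\|\le C\sqrt\ell\,\alpha,$$
$$g^\top A'(g-z)\le\operatorname{tr}A'+C\ell\alpha+C\sqrt\ell\,\|A'z\| .$$
Discarding the exceptions for all $j$ costs $C/m$. Assume from now on that these inequalities hold.

Write $A(y-z)=\lambda v$ with $\lambda>0$. Then
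$$A_i(g_i-z_i)=(\lambda-dA_i)v_i .\tag{8}$$
The principal curvatures $\kappa_1\ge\dots\ge\kappa_{m-1}$ of the ellipsoid at $y$ are the eigenvalues of $A/\lambda$ compressed to $v^\perp$. By interlacing, $\kappa_{i-1}\ge A_i/\lambda$. Also $d\kappa_1\le1$, because a ball of radius $d$ touches the ellipsoid from inside at $y$.

So (8) gives $\lambda^2\ge\sum_{i\ge2}A_i^2(g_i-z_i)^2$. It follows that $\alpha\le2\lambda$ and $\|A'z\|\le C\sqrt\ell\,\lambda$. Using (8) again,
$$\langle y,v\rangle=d+\sum_{i\le q}g_iv_i+\frac{g^\top A'(g-z)+d\langle A'g,v\rangle}{\lambda}\le\frac{\operatorname{tr}A'}{\lambda}+C\ell .$$
Call a boundary point *regular* if there are $\tilde\kappa_i\in[0,\kappa_i]$ with $\sum\tilde\kappa_i^2\le4$ and $\langle y,v\rangle\le\sum\tilde\kappa_i+C\ell$. The nonzero entries of $A'/\lambda$ show that our $y$ is regular.

*Comparing the two sides.* In the normal coordinates $(y,s)\mapsto y+sv$, Gaussian measure on the section has density $J(s)=\varphi(y+sv)\prod_i(1+s\kappa_i)$, where $\varphi$ is the Gaussian density. At a regular point,
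$$J(-s)\le\varphi(y)e^{s\langle y,v\rangle-s\sum\kappa_i}\le C\varphi(y)\qquad\text{for }0\le s\le\min(\eta,1/\kappa_1),$$
$$J(s)\ge\varphi(y)e^{-s\langle y,v\rangle+s\sum\tilde\kappa_i-5s^2/2}\ge c\,\varphi(y)\qquad\text{for }0\le s\le1/\ell .$$
Integrate over the regular points of $\Sigma_j$ in the section, and then over the other rows. The remaining points $x$ that use row $j$ have measure at most $C\eta\ell$ times the measure of the rays from $\Sigma_j$. The rays are disjoint, so the sum over $j$ is at most $C\eta\ell$. This proves (a).

(b) Let $\eta'\in\{\eta,\eta/2\}$ and $x\in K_{\eta'}$. A move $u$ in line $a$ adds $E=e_aw^\top+we_a^\top$ to $\mathcal H(M)$, where $w=\sqrt\delta V_a^{1/2}u$. For $\|u\|\le\eta'$, both $x+u$ and $x-u$ lie in $K$. Hence
$$(G_{aa}\,w^\top Gw)^{1/2}\le\|G^{1/2}EG^{1/2}\|<1 .$$
This proves (b). Together with convexity, it also shows that for $\|u\|\le\eta'/2$,
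$$x+u\in K_{\eta'/2},\qquad \tfrac23G(x)\preceq G(x+u)\preceq2G(x).\tag{9}$$

(c) Let $f$ be $1/\operatorname{tr}G^2$ or $G_{jj}^2/\operatorname{tr}G^2$. We claim that for every line $a$ and for $\eta'\in\{\eta,\eta/2\}$,
$$\mathbb E\Big[\mathbf 1_{K_{\eta'}}fG_{aa}^2\sum_bV_{ab}(G^2)_{bb}\Big]\le C\ell^{10}\,\mathbb E\big[\mathbf 1_{K_{\eta'/2}}f\,(G^2)_{aa}\big]+m^{-2}.\tag{10}$$

Let $G^{(a)}$ be the resolvent with line $a$ deleted, padded with zeros, and put $T=G^{(a)}V_a^{1/2}$. Condition on the entries of $x$ outside line $a$, and let $g$ collect those in it. Schur's formulas give
$$G=G^{(a)}+\frac{Ge_ae_a^\top G}{G_{aa}},\qquad (G^2)_{aa}=G_{aa}^2\big(1+\|\sqrt\delta\,Tg+z\|^2\big),$$
where $T$ and $z$ do not depend on $g$. By (b), $\sum_bV_{ab}G_{ab}^2\le C\ell^9$ on $K_{\eta'}$. Hence
$$G_{aa}^2\sum_bV_{ab}(G^2)_{bb}\le2G_{aa}^2\|T\|_F^2+C\ell^9(G^2)_{aa}.$$

It remains to bound the first term. By (b), (1) and $G_{bb}\ge1/m$, all diagonal entries of $G$ are at most $m^3$ on $K_{\eta'}$. Also $\|T\|_F^2\le C\operatorname{tr}G^2$. So $fG_{aa}^2\|T\|_F^2\le Cm^{12}$ there, and events of probability $O(m^{-20})$ may be discarded.

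If $\|T\|_F^2\ge C_1\ell\|T\|^2$, then (F2) lets us assume $\delta\|T\|_F^2\le4\|\sqrt\delta Tg+z\|^2$, which suffices.

Otherwise, let $u$ be a top right singular vector of $T$, scaled to length $\eta'/2$. Then
$$\|T\|_F^2\le\frac{C\ell}{\delta\eta'^2}\Big(\|\sqrt\delta Tg+z\|^2+\|\sqrt\delta T(g+u)+z\|^2\Big).$$
By (9), the shift by $u$ maps $K_{\eta'}$ into $K_{\eta'/2}$ and changes $fG_{aa}^2$ by a bounded factor. It also changes the Gaussian density by a bounded factor, outside the negligible event $|\langle g,u\rangle|>1$. A change of variables in the second term proves (10).

Since $M$ is square, $\sum_j(G^2)_{jj}=\frac12\operatorname{tr}G^2$. Apply (10) with $a=k$ and $f=G_{jj}^2/\operatorname{tr}G^2$. The lower bound in (1) gives
$$\frac1{4\mu m}\mathbb E\big[\mathbf 1_{K_\eta}G_{jj}^2G_{kk}^2\big]\le C\ell^{10}\,\mathbb E\Big[\mathbf 1_{K_{\eta/2}}\frac{G_{jj}^2(G^2)_{kk}}{\operatorname{tr}G^2}\Big]+m^{-2}.$$
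Multiply by $V_{jk}$ and sum over $k$. Then apply (10) with $a=j$ and $f=1/\operatorname{tr}G^2$, and sum over $j$. This proves (c). ∎

### C3: The Barrier

Put $p=\lceil\ell\rceil$ and $\tau=\ell^{22}$. For $\sigma\in[-1,1]^m$, let $\Delta=2\ell m^{-1/2}\mathcal H(\operatorname{diag}(\sigma)V)$. Define
$$d_j^2=\sum_kV_{jk}G_{jj}^2G_{kk}^2,$$
$$\Phi_0=\sum_j\Big(\frac{G_{jj}}{\tau}\Big)^p\operatorname{tr}\big[(V_jG)^p\big]+\frac1{\tau m}\sum_jd_j^2,\qquad\Phi_1=\operatorname{tr}\big[(\Delta G)^{2p}\big].$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Set
$$\Psi_0(M)=\chi(\Phi_0),\qquad\Psi_1(M,\sigma)=\chi(\Phi_0)\chi(\Phi_1)$$
when $\|M\|<t$, and set both to zero otherwise. On $\{\Phi_0\le2\}$,
$$G_{jj}\|V_j^{1/2}GV_j^{1/2}\|\le2\tau,\qquad\sum_jd_j^2\le2\tau m.\tag{11}$$
In particular $G$ is bounded there, so $\Psi_0$ and $\Psi_1$ are smooth everywhere. If $\Phi_1\le2$, then $\|G^{1/2}\Delta G^{1/2}\|<2$. Therefore
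$$\Psi_0(M)\le\mathbf 1\{\|M\|<t\},\qquad\Psi_1(M,\mathbf 1)\le\mathbf 1\Big\{\max_{|z|\le\ell}\|M+zm^{-1/2}V\|<t\Big\}.\tag{12}$$

**Lemma 11** *Let $M$ be $M(W)$ or $M(U)$, and let $\sigma$ be an independent Rademacher vector. Then $\mathbb E\Psi_0(M)\ge\mathbb E\Psi_1(M,\sigma)\ge\mathbb P(\|M\|<t)-C\ell^{-2}$.*

**Proof** Use (6) and condition on $B$. On $K_\eta$, the first sum in $\Phi_0$ is at most $m^2(C\ell^{-13})^p\le1/2$. Lemma 10 and Markov's inequality then give $\mathbb P(x\in K,\ \Phi_0>1)\le C\ell^{-2}$.

If both matrices $tI-\mathcal H(M)\pm3\Delta$ are positive definite, then $\Phi_1\le2m\,3^{-2p}\le1$. The perturbation $3\Delta$ shifts row $j$ of $x$ by $\sigma_j\theta_j$ times a fixed unit vector, where $\theta_j\le\theta:=C\ell^{5/2}m^{-1/2}$. Condition on the part of $x$ orthogonal to these $m$ unit vectors. It suffices to bound
$$\mathbb P\big(g\in K',\ g+(\sigma_j\theta_j)_j\notin K'\big)\tag{13}$$
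for an open convex $K'\subset\mathbb R^m$ and a standard Gaussian $g$.

Take further independent standard normals $u_j,u_j'$. Define $g'$ by
$$\theta g'_j=\sigma_j\theta_j|u_j|+(\theta^2-\theta_j^2)^{1/2}u_j',$$
and put $\theta'=\sqrt{\pi/2}\,\theta$. Then $g'$ is standard Gaussian. Given $\sigma$, the vector $\theta'g'$ is log-concave with mean $(\sigma_j\theta_j)_j$. By a separating hyperplane and (F4), (13) is at most $e\,\mathbb P(g\in K',\ g+\theta'g'\notin K')$.

Let $r=(1+\theta'^2)^{-1/2}$ and $\tilde g=r(g+\theta'g')$. The last probability is at most
$$\mathbb P(g\in K',\ \tilde g\notin K')+\mathbb P(\tilde g\in K'\setminus rK')\le C\theta m^{1/4}+C\theta^2\sqrt m .$$
The first bound is (F1). For the second, $K'\setminus rK'$ meets each ray from the origin within an interval of the form $[rs,s]$, and $\log\|\tilde g\|$ has density at most $C\sqrt m$. Both terms are $o(\ell^{-2})$. ∎

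Write $\partial_{jk}=\partial/\partial M_{jk}$. All derivatives of $\Psi_0$ and $\Psi_1$ vanish outside $\{\|M\|<t,\ \Phi_0\le2\}$.

**Lemma 12** *Let $\Psi\in\{\Psi_0,\Psi_1\}$ and $|\theta_k|\le1$. On $\{\|M\|<t,\ \Phi_0\le2\}$,*
$$\Big|\sum_{k,k'}\theta_k\theta_{k'}V_{jk}V_{jk'}\partial_{jk}^3\partial_{jk'}^3\Psi\Big|\le Cp^6\tau d_j^2,\qquad|\partial_{jk}^6\Psi|\le Cp^6(G_{jj}G_{kk})^3,$$
$$\Big|\sum_k\theta_kV_{jk}\,\partial_{jk}^3\partial_{\sigma_j}\Psi\Big|\le Cp^4\tau\ell m^{-1/2}d_j .$$

**Proof** Regard $\Delta$ as a free variable. Consider a derivative of order $r\le6$ in directions $E_l=e_{j_l}e_{k_l}^\top+e_{k_l}e_{j_l}^\top$, at most one of which acts on $\Delta$.

We first show that it is a linear combination of products of $r$ entries $P_{ab}$, with total absolute coefficient at most $Cp^r$. In each product the $2r$ indices $j_1,k_1,\dots,j_r,k_r$ are paired off, and every matrix $P$ satisfies $0\preceq P\preceq G$. The coefficients, matrices and pairing patterns do not depend on the values of the indices.

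Let $h=\operatorname{tr}[(AG)^q]$ and $\Gamma=G^{1/2}AG^{1/2}$. The derivative of $G$ in direction $E$ is $GEG$. So an $r$th derivative of $h$ is a sum of at most $Cq^r$ terms of the form $\operatorname{tr}(Q_1E_1\cdots Q_rE_r)$, up to the order of the $E_l$. Here $Q_l=G^{1/2}\Gamma^{q_l}G^{1/2}$. The exponents sum to $q$, or to $q-1$ if one derivative acts on $A=\Delta$.

If $A\succeq0$, then $0\preceq Q_l\preceq h^{q_l/q}G$. The derivative thus has the stated form, with total coefficient at most $Cq^rh$. If $A=\Delta$, then on the support of $\Psi_1$ we have $-2G\preceq Q_l\preceq2G$. So $Q_l/2$ is a difference of two admissible matrices.

Each summand of $\Phi_0$ is a positive multiple of a product of traces $h$ with $A\succeq0$, of total degree at most $2p$. Since $\Phi_0\le2$, the product and chain rules give the stated form for $\Psi$. The bound on $\partial_{jk}^6\Psi$ now follows from $P_{ab}^2\le G_{aa}G_{bb}$.

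For the other two bounds, take a product in which $k$ occurs three times, $k'$ occurs $r'\in\{1,3\}$ times, and $j$ occurs $3+r'$ times. Put
$$\tilde d_j^{\,2}=\sum_{k'}V_{jk'}(G_{jj}G_{k'k'})^{r'-1}.$$
We show that the sum of the product against $\theta_k\theta'_{k'}V_{jk}V_{jk'}$, for any $|\theta'_{k'}|\le1$, is at most $2\tau d_j\tilde d_j$ in absolute value.

*Case 1: some factor is $P_{kk'}$.* Write each remaining factor as $P'_{ab}=\langle P'^{1/2}e_a,P'^{1/2}e_b\rangle$ and take tensor products. Their product becomes $\langle u_k,u'_{k'}\rangle$, with
$$\|u_k\|\le G_{jj}^{3/2}G_{kk},\qquad\|u'_{k'}\|\le G_{jj}^{r'/2}G_{k'k'}^{(r'-1)/2}.$$
The sum is at most $\|V_j^{1/2}PV_j^{1/2}\|\,G_{jj}\,d_j\tilde d_j$, and (11) applies.

*Case 2: no factor joins $k$ to $k'$.* Both indices occur an odd number of times, so there are factors $P_{jk}$ and $P'_{jk'}$. The rest of the product is at most $G_{jj}G_{kk}(G_{jj}G_{k'k'})^{(r'-1)/2}$. Apply the Cauchy–Schwarz inequality in $k$ and in $k'$, using
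$$\sum_kV_{jk}P_{jk}^2\le P_{jj}\|V_j^{1/2}PV_j^{1/2}\|\le2\tau .$$

For $r'=3$ we have $\tilde d_j=d_j$. For $r'=1$ we have $\tilde d_j^{\,2}\le2L$. Finally, $\partial_{\sigma_j}$ is $2\ell m^{-1/2}\sum_{k'}V_{jk'}$ times the derivative in the $(j,k')$ direction of $\Delta$. ∎

### C4: Interpolation

**Lemma 13** *For $\Psi\in\{\Psi_0,\Psi_1\}$ and an independent Rademacher vector $\sigma$,*
$$|\mathbb E\Psi(M(W),\mathbf 1)-\mathbb E\Psi(M(U),\sigma)|\le C\ell^{-2}.$$

**Proof** The density $\rho$ of $W_1$ satisfies $\rho(w)+\rho(-w)=1$ on $[-1,1]$. For $|s|\le1$ put
$$\rho_s(w)=\tfrac{1+s}2\rho(w)+\tfrac{1-s}2\rho(-w)\ \ge\ \tfrac{1-|s|}2 .$$
For $s\in[-1,1]^m$, let the weights in row $j$ have density $\rho_{s_j}$, and let $\sigma_j\in\{\pm1\}$ have mean $s_j$. Take all these variables independent, and set $f(s)=\mathbb E\Psi(M(w),\sigma)$.

Then $f$ is a polynomial, and the claim concerns $f(\mathbf 1)-f(0)$. Negating row $j$ of $M$ together with $\sigma_j$ leaves $\Psi$ unchanged. Hence $f=f(\mathbf 1)$ on $\{\pm1\}^m$.

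The function $\partial_s\rho_s$ integrates $1$, $w$ and $w^2$ to zero. Taylor's formula and the lower bound on $\rho_s$ therefore give a function $\omega_s$, bounded by an absolute constant, such that
$$(1-s^2)\int h\,\partial_s\rho_s=\int\omega_s\,h'''\rho_s\qquad\text{for all smooth }h .$$
Write $\omega_i=\omega_{s_j}(w_i)$ and $\partial_i=\partial/\partial w_i$. With $i,i'$ ranging over the observations in row $j$,
$$(1-s_j^2)^2\partial_{s_j}^2f=\mathbb E\sum_{i\ne i'}\omega_i\omega_{i'}\partial_i^3\partial_{i'}^3\Psi+(1-s_j^2)\int_{-1}^1\mathbb E\sum_i\omega_i\,\partial_i^3\partial_{\sigma_j}\Psi\,d\sigma_j .$$

Here $\sum_i\omega_i\partial_i^3=N^{-1/2}\sum_k\theta_kV_{jk}\partial_{jk}^3$ with bounded $\theta_k$, so Lemma 12 applies. The omitted terms $i=i'$ total at most
$$Cp^6N^{-2}\sum_kV_{jk}(G_{jj}G_{kk})^3\le Cp^6\tau d_j^2/N,$$
because $G_{jj}G_{kk}\le2\tau/V_{jk}\le2\tau N$.

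The resulting bounds depend only on $M$, whose law is the same for every $j$. We may therefore sum them inside the expectation and use (11):
$$\sum_j(1-s_j^2)^2|\partial_{s_j}^2f|\le Cp^6\tau^2\frac mN+Cp^4\ell\tau^{3/2}\sqrt{\frac mN}\le C\ell^{38}\frac{m}{\sqrt n}.\tag{14}$$

Let $s_j(u)$ be independent solutions of $ds_j=(1-s_j^2)\,d\mathsf B_j$ started at zero, where the $\mathsf B_j$ are Brownian motions. Itô's formula gives $\mathbb E(1-s_j(u)^2)^{1/2}=e^{-u/2}$. At $u=4\log n$, a total variation bound over the $n+m$ variables yields
$$\mathbb E|f(s(u))-f(\operatorname{sign}s(u))|\le(n+m)e^{-u/2}\le2/n .$$
By Itô's formula and (14),
$$|\mathbb Ef(s(u))-f(0)|\le C\ell^{38}mn^{-1/2}\log n\le C\ell^{-2}.$$
Since $f(\operatorname{sign}s(u))=f(\mathbf 1)$, the lemma follows. ∎

**Proof of Theorem 7** Put $M_z=M(W)+zm^{-1/2}V$ and $Q(t)=\mathbb P(\|M(U)\|<t)$. Maxima and minima below are over $|z|\le\ell$. By (12) and Lemmas 11 and 13,
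$$Q(t)-C\ell^{-2}\le\mathbb P\big(\max_z\|M_z\|<t\big)\le\mathbb P(\|M_0\|<t)\le Q(t)+C\ell^{-2}.\tag{15}$$
This extends to $t>m$, since $\mathbb E\|M(U)\|_F^2=m/3$ implies $Q(m)\ge1-1/m$. It is trivial for $t\le0$.

It remains to bound $\mathbb P(\min_z\|M_z\|<t)$ from above. Suppose that $\|M_z\|<t$ and $\|M_0\|-t\in[d,2d)$. By convexity,
$$\|M_{-z}\|\ge2\|M_0\|-\|M_z\|>t+2d>\|M_0\| .$$
By (15) at $t+2d$, this happens for some $z$ with probability at most $C\ell^{-2}$.

Sum over the $O(\ell)$ dyadic values of $d$ between $m^{-2}$ and $m$. The events $\|M_0\|-t\in[0,m^{-2}]$ and $\|M_0\|\ge m$ are negligible, by (7) and Markov's inequality. Thus $\mathbb P(\min_z\|M_z\|<t)\le Q(t)+C/\ell$. Since $\|M_\zeta\|$ lies between the minimum and the maximum, the theorem follows. ∎

## Appendix D: Proof of Theorem 6

By Chernoff's bound, (1) holds with probability at least $1-C/m$. Condition on such masks, and define $Q$ as above. It is continuous.

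Put $s=\ell^{-3}/m$. By Lemma 3, each of the events $|\zeta|>\ell$, $\|R\|>s$ and $\|R'\|>s$ has probability at most $C\ell^{-2}$. Theorem 7 and (7) give
$$\sup_t|\mathbb P(\|M_T\|<t)-Q(t)|\le C/\ell .\tag{16}$$

The matrix $M(U)$ is independent of the signs $a$. By Markov's inequality, $\mathbb P(\|R'\|>s\mid a)\le1/\ell$ except with probability $C/\ell$. In that case (7) gives
$$\sup_t|\mathbb P(\|M_S\|\le t\mid a)-Q(t)|\le C'/\ell .$$
Choose $t_\pm$ with $Q(t_\pm)=1-\alpha_0\pm2C'/\ell$. The conditional $(1-\alpha_0)$-quantile of $\|M_S\|$ then lies in $[t_-,t_+]$. Applying (16) at $t_-$ and $t_+$ completes the proof. ∎

## Appendix E: Collection of Known Results

**(F1)** A convex set $K\subset\mathbb R^d$ has Gaussian perimeter at most $4d^{1/4}$ (Ball, 1993). Hence the points of $K$ within distance $s$ of its boundary have Gaussian measure at most $4d^{1/4}s$. By Ledoux (1994), standard Gaussian vectors $g,\tilde g$ with correlation $r\in[0,1]$ then satisfy $\mathbb P(g\in K,\tilde g\notin K)\le Cd^{1/4}\arccos r$.

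**(F2)** There is an absolute $C_1$ such that, if $T\neq0$ and $\|T\|_F^2\ge\frac12C_1\ell\|T\|^2$, then $\mathbb P(\|Tg+z\|<\|T\|_F/2)\le m^{-20}$ for standard Gaussian $g$ and every $z$. Anderson's inequality reduces this to $z=0$, where it is Gaussian concentration.

**(F3)** Let $B$ have at most $m$ rows and columns, with independent centered entries bounded by $\sigma_*$. If the variances in each line sum to at most $\sigma^2$, then $\mathbb P(\|B\|\ge4\sigma+u)\le2m\,e^{-cu^2/\sigma_*^2}$ for $u\ge0$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).

**(F4)** A real log-concave random variable is at least its mean with probability at least $1/e$ (Lovász and Vempala, 2007).

**(F5)** For independent $Y_i$, an independent copy $(Y_i')$ and bounded matrix-valued kernels $h_{il}$,
$$\mathbb E\Big\|\sum_{i\ne l}h_{il}(Y_i,Y_l)\Big\|\le8\,\mathbb E\Big\|\sum_{i\ne l}h_{il}(Y_i,Y'_l)\Big\|$$
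(de la Peña, 1992). For fixed $m\times m$ matrices $B_i$ and Rademacher signs $r_i$, we have $\mathbb E\|\sum r_iB_i\|\le\sqrt{2v\log(2m)}$, where $v=\max(\|\sum B_iB_i^\top\|,\|\sum B_i^\top B_i\|)$ (Tropp, 2015, Theorem 4.1.1).
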